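# An Algebraic Converse for Secure Index Coding and the Worst-Case Price of Perfect Secrecy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiple-groupcast secure index coding with $n$ messages of equal length $t$, zero-error decoding, and perfect secrecy of the individual messages on arbitrary prohibited lists. We develop an algebraic converse: suitable constraints force every secure code to realize a prescribed arithmetic circuit over a product of finite fields of characteristic two. This yields three families of problems that are extremal up to an absolute constant $c$. In the first, the symmetric secure capacity is exactly $1/(n-8)$, although rate $1/c$ is achievable with leakage exponentially small in $t$. Hence the polymatroidal bound, even with all unconditional linear information inequalities added, can exceed a positive capacity by a factor $\Theta(n)$, the largest possible order. In the second, private randomness at the server raises a positive capacity by a factor $\Theta(n)$. In the third, every secure code needs $(n-c)t$ bits of private key entropy, while $nt$ bits suffice whenever a secure code exists. We also express the Shannon capacity of every graph $G$ through the secure capacity of a problem with $O(\log|G|)$ messages.

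## I. Introduction

In index coding [1], [2], a server uses one noiseless broadcast to deliver messages to receivers that already hold some of the other messages. The gain over uncoded transmission can be large, since $n$ messages can sometimes be served by a codeword as long as a constant number of them.

Security against eavesdroppers was studied in [3], [4], and security against the receivers themselves in [5]. Liu, Ong, Sadeghi, Aboutorab and Sharififar [6] combined the two in a multiple-groupcast model. They bounded its symmetric secure capacity from above by the secure polymatroidal (S-PM) bound and two of its consequences, the S-MAIS bound and the secure basic acyclic chain bound. They also proved a lower bound on every achievable rate, by counting the message tuples that a deterministic encoder maps to one codeword.

Two questions arise from these results. How far from the capacity can entropy-based upper bounds be? And how much is lost by assuming a deterministic encoder?

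On the first question, non-Shannon inequalities can improve on the polymatroidal bound in ordinary index coding [7]. Exact entropy constraints can also imply more than their approximate versions [8], although a vanishing decoding error does not increase the ordinary index coding capacity [9]. On the second, Ong et al. [4] asked whether a key known only to the server can ever help, for eavesdroppers prohibited from all unknown messages. They showed that it cannot in three special cases. Keys shared with the receivers [10] are a different resource.

We determine the worst case of both questions in the model of [6], up to an additive constant in the normalized lengths of the codeword and the key. Our converse recovers a ring structure from the decoding and security constraints. Recovering a group from such constraints is a known technique [11]–[13], and our additive step follows it. It underlies the undecidability results [13], [14]; see also [15] for undecidability in index coding. The multiplicative step is in the spirit of the recovery of fields from algebraic dependence [16] and of long-code tests [17]. Here it must be carried out for arbitrary distributions on unstructured alphabets. Its use is that a ring has a zero, so that a uniform factor occasionally erases a product completely. Such an event can be negligible in entropy, but a perfectly secure zero-error code must provide for it.

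Section II gives the model and some elementary bounds. Section III proves the algebraic converse (Theorem 1). Section IV derives the three worst-case results (Theorems 2–4), and Section V treats the Shannon capacity of graphs (Theorem 5).

We write $[n]=\{1,\dots,n\}$ and $X_S=(X_i,\ i\in S)$. Logarithms are binary, and $|G|$ is the number of vertices of a graph $G$.

## II. System Model and Preliminaries

### A. System Model and Problem Setup

The messages $X_1,\dots,X_n$ are independent and uniform on $\Sigma=\{0,1\}^t$, where $t\ge1$. A problem is a list of parties $(W_i|A_i,P_i)$, $i\in[m]$, each given by three disjoint subsets of $[n]$. Party $i$ knows $X_{A_i}$, requests $X_{W_i}$, and is prohibited from learning each message in $P_i$. We abbreviate a receiver $(W|A,\emptyset)$ as $A\to W$, ignoring requests for messages already in $A$. We abbreviate an eavesdropper $(\emptyset|A,\{j\})$ as $A\nrightarrow j$.

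The server broadcasts $Y=\phi(X_{[n]},Z)\in[M]$. The *key* $Z$ is a finite random variable, independent of the messages and known only to the server. The code is *deterministic* if $Z$ is constant. Unused codewords are discarded. Every code must satisfy
$$H(X_{W_i}|Y,X_{A_i})=0,\qquad i\in[m].$$
Its *rate* is $t/\log M$, and its *leakage* is
$$\max_{i\in[m],\,j\in P_i} I(X_j;Y|X_{A_i}).$$
The code is *secure* if its leakage is zero.

The symmetric secure capacity $C$ is the supremum of the rates of deterministic secure codes, and is $0$ if there are none. This is the quantity studied in [6], with a supremum in place of a maximum. A problem is *feasible* if $C>0$. We write $C_{\rm rand}$ for the supremum over all secure codes.

### B. Entropy Bounds and Posterior Distributions

**Definition 1 (Entropy bound).** Consider the set functions $h$ on $\{X_1,\dots,X_n,Y\}$ that are limits of positive multiples of entropy functions. The entropy bound $C_H$ is the supremum of those $R$ for which some such $h$ satisfies
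$$h(X_S)=|S|R,\qquad h(Y)\le1,\qquad h(Y|X_{[n]})=0,$$
$$h(X_{W_i}|Y,X_{A_i})=0,\qquad h(X_j|Y,X_{A_i})=R$$
for all $S\subseteq[n]$, $i\in[m]$ and $j\in P_i$.

Any upper bound deduced from these constraints by unconditional linear information inequalities, of Shannon type or not, is at least $C_H$. This includes all the upper bounds in [5], [6]. A deterministic code has $M\le2^{nt}$, so every feasible problem with at least one request satisfies
$$1/n\le C\le C_H\le1,\qquad C\le C_{\rm rand}\le 1.\tag{1}$$

A *posterior* of a code is the distribution of $X_{[n]}$ given one value of $Y$.

**Definition 2 (Admissible distribution).** A distribution on $\Sigma^n$ is admissible if, for every party $i$, $X_{W_i}$ is a function of $X_{A_i}$, and each $X_j$, $j\in P_i$, is uniform on $\Sigma$ and independent of $X_{A_i}$.

The security constraint is equivalent to $H(X_j|Y,X_{A_i})=t$. Hence an encoder meets a decoding or security constraint if and only if all its posteriors meet the corresponding condition of Definition 2. These conditions are invariant under translations of $\Sigma^n$. Each posterior of a deterministic code is uniform on its support.

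**Proposition 1.**

1. If every posterior of a code has a point of probability at least $2^{-\lambda t}$, then $\log M\ge(n-\lambda)t$. If every posterior also has entropy at least $\lambda' t$, then $H(Z)\ge(\lambda'-\lambda)t$.
2. *(Pad.)* If $\mu$ is admissible and $Z\sim\mu$, then $Y=X_{[n]}+Z$ is a secure code with $\log M=nt$ and $H(Z)\le nt$.
3. *(Syndrome code, cf. [18].)* Suppose that under $\mu$ the tuple $X_J$ is uniform and $X_{[n]\setminus J}=F(X_J)$. Then the deterministic encoder $Y=X_{[n]\setminus J}+F(X_J)$ has $\log M=(n-|J|)t$ and meets every constraint that $\mu$ meets.

*Proof.* A codeword and a message tuple have joint probability at most $2^{-nt}$. In part 1, every codeword therefore has probability at most $2^{-(n-\lambda)t}$, so $\log M\ge H(Y)\ge(n-\lambda)t$. Moreover,
$$H(Z)\ge H(Y|X_{[n]})=H(Y)+H(X_{[n]}|Y)-nt\ge(\lambda'-\lambda)t.$$
In parts 2 and 3, every posterior is a translate of $\mu$. ∎

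## III. The Algebraic Converse

A *circuit* $\mathcal W$ is a list of distinct polynomials in $\mathbb F_2[u_1,\dots,u_k]$, called *wires*. It begins with $1$ and the *inputs* $u_1,\dots,u_k$. Each later wire is the sum or the product of two earlier wires, its *operands*. A *cell* is either the pair of operands of a wire or a pair $(p,1)$ with $p\in\mathcal W$.

**Definition 3 (Circuit problem).** Take six *auxiliary* indeterminates $x,y,z,w,a,b$. Let $\mathcal E$ consist of the polynomials that can be written, for some cell $(p,q)$, as a polynomial over $\mathbb F_2$ of degree at most three in $p,q,x,y,z,w$. The problem $\Pi(\mathcal W)$ has one message $X_f$ for each polynomial $f\in\mathcal E+\{0,a,b,a+b\}$, and the following parties:

- **(P1)** $\emptyset\to\{0,1\}$.
- **(P2)** $\{f,g\}\to h$, for all messages $f,g,h$ with $h=f+g$ or $h=fg$. We allow $f=g$.
- **(P3)** $\{x^2\}\to x$.
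- **(P4)** $\{u_1,\dots,u_k,x,y,z,w,a,b\}\setminus\{r\}\nrightarrow r$, for each auxiliary $r$.

There are $O(|\mathcal W|)$ messages, and each is requested by some receiver.

Fix an admissible distribution for $\Pi(\mathcal W)$. By (P1) and repeated use of (P2), every message is a function of the input and auxiliary messages, and the messages in $\mathcal E$ do not depend on $X_a,X_b$. By (P4), the auxiliary messages are uniform, mutually independent, and independent of the inputs. They can therefore be varied freely within the support.

All identities below hold at every point of the support. A *labeling* of a message is an injective map defined on the values that it takes.

**Lemma 1.** There are an $\mathbb F_2$-vector space $V$ of size $2^t$ and labelings $X_f\mapsto\bar f\in V$, $f\in\mathcal E$, such that
$$\overline{f+g}=\bar f+\bar g\quad\text{whenever } f,g,f+g\in\mathcal E,$$
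and all labels vanish at one point of the support.

The proof is given in the Appendix. Next, we attach a linear map to each element of $\mathcal C=\mathcal W\cup\{x,y,x+y\}$.

**Lemma 2.** For each $f\in\mathcal C$ there is a linear map $L_f=L_f(\bar f):V\to V$, depending only on the value of $\bar f$, with the following properties.

1. $\overline{fr}+L_f\bar r$ is a function of $\bar f$ if $r\in\{z,w\}$, and also if $r\in\{x,y\}$ and $\bar r$ is independent of $\bar f$.
2. $L_1$ is the identity, and $L_{f+g}=L_f+L_g$ whenever $f,g,f+g\in\mathcal C$.
3. $L_{pq}=L_pL_q$ for every product wire with operands $p,q$.
4. $L_fL_y=L_yL_f$ for $f\in\mathcal W\cup\{x\}$.

*Proof.* Fix the value of $\bar f$, and let $r\ne z$ be as in part 1. Then $(\bar r,\bar z)$ ranges over $V^2$. By (P2), we can write
$$\overline{fr}=\varphi_1(\bar r),\qquad \overline{fz}=\varphi_2(\bar z),\qquad \overline{f(r+z)}=\varphi_3(\bar r+\bar z).$$
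Lemma 1 gives $\varphi_1(\bar r)+\varphi_2(\bar z)=\varphi_3(\bar r+\bar z)$. Setting each argument to zero in turn shows that the three maps $\varphi_i+\varphi_i(0)$ coincide, and the equation then shows that this map is additive. Call it $L_f$. It is determined by $\varphi_2$, so it does not depend on the choice of $r$. This proves part 1. Part 2 follows from $1\cdot z=z$ and $(f+g)z=fz+gz$ by varying $\bar z$.

Now let $f,g\in\{p,q,x,y\}$ for some cell $(p,q)$, and fix the inputs and $\bar x,\bar y$. By (P2), the label
$$\overline{f(gz+w)}=\overline{fgz}+L_f\bar w+\text{const}$$
is a function of
$$\overline{gz+w}=L_g\bar z+\bar w+\text{const}.$$
It is therefore constant along $\bar w=L_g\bar z$. Since $\overline{fgz}$ does not depend on $\bar w$, we obtain
$$\overline{fgz}=L_fL_g\bar z+\text{const}.$$
This gives part 3, and exchanging $f$ and $g$ gives part 4. ∎

**Lemma 3.** There is a multiplication that makes $V$ a direct product of finite fields and satisfies, for all $\xi,\eta\in V$,
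$$L_x(\xi)\eta=\xi\eta+L_x(0)\eta,\qquad L_y(\eta)\xi=\xi\eta+L_y(0)\xi.\tag{2}$$
Moreover, $\overline{x^2}=\bar x^2$.

*Proof.* Write $\overline{xy}=Q(\bar x,\bar y)$, so that $Q(0,0)=0$. By Lemma 2, $Q(\xi,\eta)$ is affine in $\eta$ with linear part $L_x(\xi)$, and affine in $\xi$ with linear part $L_y(\eta)$. Hence
$$\xi\eta:=Q(\xi,\eta)+Q(\xi,0)+Q(0,\eta)$$
is bilinear, satisfies (2), and gives
$$Q(\xi,\eta)=\xi\eta+L_x(0)\eta+L_y(0)\xi.\tag{3}$$

The map $L_{x+y}=L_x(\bar x)+L_y(\bar y)$ depends only on $\bar x+\bar y$. Thus $L_x(\xi)+L_x(0)=L_y(\xi)+L_y(0)$, which by (2) says that the multiplication is commutative.

The maps $L_x(\xi)$ and $L_y(\eta)$ commute for all $\xi,\eta$, so $L_x(\xi)+L_x(0)$ commutes with $L_y(\eta)+L_y(0)$. By (2), this says $\xi(\zeta\eta)=(\xi\zeta)\eta$ for all $\zeta$, so the multiplication is associative.

Write $\overline{x^2}=D(\bar x)$. We have $D(0)=0$, and $D$ is injective by (P3). Part 1 of Lemma 2, with $f=x+y$ and $r=x$, gives a function $\theta$ such that
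$$D(\xi)+Q(\xi,\eta)=\big(L_x(\xi)+L_y(\eta)\big)\xi+\theta(\xi+\eta).$$
Substituting (2) and (3) yields
$$D(\xi)+\xi^2=L_x(0)(\xi+\eta)+\theta(\xi+\eta).$$
Taking $\eta=\xi$ shows that the left side is constant, and it vanishes at $\xi=0$. Hence $D(\xi)=\xi^2$.

Squaring is thus injective, so $V$ has no nonzero nilpotent element. Neither has the ring $\mathbb F_2\oplus V$ obtained by adjoining an identity. A finite commutative ring with identity and without nonzero nilpotents is a product of fields, and hence so is its ideal $V$. ∎

We can now state the converse.

**Theorem 1 (Algebraic converse).** Let $\mathcal W$ be a circuit and $t\ge1$.

1. For every admissible distribution of $\Pi(\mathcal W)$, there are a product $V$ of finite fields of characteristic two, with $|V|=2^t$, and labelings $X_p\mapsto\hat p\in V$ such that
$$\hat p=p(\hat u_1,\dots,\hat u_k)\qquad\text{for every wire }p.$$
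2. Conversely, identify $\Sigma$ with any such $V$. Draw the inputs from any distribution on $V^k$, draw the auxiliary messages uniformly and independently, and evaluate every polynomial. The resulting distribution is admissible.
3. If the receiver $\emptyset\to x^2+x$ is added, both statements hold with $V=\mathbb F_2^t$ under bitwise multiplication.

*Proof.* Take $V$ from Lemma 3, and let $p$ be a wire. The map $L_p(0)$ commutes with every $L_y(\eta)$, and so by (2) with every multiplication map. It is therefore multiplication by $\gamma_p:=L_p(0)1$.

By Lemma 2, there is a function $\theta$ such that
$$\overline{y(p+x)}=L_p(\bar p)\bar y+\theta(\bar p)+Q(\bar x,\bar y).$$
By (P2), this depends only on $\bar y$ and $\bar p+\bar x$. For a value $\pi$ of $\bar p$, compare $(\bar p,\bar x)=(\pi,0)$ with $(\bar p,\bar x)=(0,\pi)$. Both pairs occur together with every value $\eta$ of $\bar y$. Equating the parts linear in $\eta$ and using (3) gives
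$$L_p(\pi)\eta=L_p(0)\eta+\pi\eta=(\pi+\gamma_p)\eta.$$
So $L_p$ is multiplication by $\hat p:=\bar p+\gamma_p$. By Lemma 2, $\hat1=1$ and these labels respect every sum and product in the circuit. Part 1 follows by induction along the circuit.

Part 2 is immediate, since squaring is injective in $V$. For part 3, the extra receiver makes $\bar x^2+\bar x$ constant, and hence zero. Every field factor of $V$ is then $\mathbb F_2$. Conversely, that receiver is satisfied over $\mathbb F_2^t$. ∎

**Remark 1.** The ring and the labelings may differ between the posteriors of one code. Part 1 remains valid when further messages and parties are added, since it applies to the marginal on the messages of $\Pi(\mathcal W)$. From now on we write $p$ for $\hat p$.

## IV. The Worst-Case Price of Perfect Secrecy

Each problem in this section consists of a fixed circuit problem, whose number of messages we denote by $n_0$, further messages $U_1,\dots,U_N$, and at most two others. Every message is requested by some receiver. Let $c$ be $12$ plus the largest of the three values of $n_0$.

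We write $U=(U_1,\dots,U_N)$, and $U_{-i}$ or $U_{-ij}$ for $U$ with one or two entries removed. When we specify a distribution, it is over $V=\mathbb F_{2^t}$. The auxiliary messages are then independent of everything specified, and the remaining circuit messages are evaluated as in Theorem 1.

**Observation 1.** If, on some event, $v$ takes $2^t$ values and is a function of a $t$-bit message, then that message is a function of $v$ on the event.

### A. The Gap to Entropy Bounds

**Theorem 2.** For every $n>c$ there is a problem with $n$ messages such that
$$C=C_{\rm rand}=\frac1{n-8}.$$
For every $t$, the same problem has a deterministic zero-error code with rate at least $1/c$ and leakage at most $(2t+2)2^{-t}$. Consequently, $C_H\ge1/c$.

*Proof.* Take the circuit with inputs $s,v$ and the further wire $sv$. Let $N=n-n_0$, and add the parties
$$\emptyset\nrightarrow v,\qquad\{v,U\}\nrightarrow s,$$
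$$\{s,sv,U_i\}\to v,\qquad U_{-i}\to U_i\qquad(i\in[N]).$$

*Converse.* Consider an admissible distribution. The event $s=0$ has probability $2^{-t}$. By Theorem 1, $sv$ is constant on this event, so there $v$ is a function of $U_i$. The pair $(v,U_i)$ is independent of $s$, so $v$ is a function of $U_i$ everywhere. By Observation 1, $U_i$ is a function of $v$.

All messages are therefore functions of $s$, $v$ and the six auxiliary messages. The support has at most $2^{8t}$ points, and Proposition 1 gives $\log M\ge(n-8)t$ for every secure code.

*Achievability.* Let $s,v$ be independent and uniform, and put $U_i=v$. This distribution is admissible, and its syndrome code has $\log M=(n-8)t$.

*Small leakage.* Instead, let $U$ be uniform subject to $\sum_iU_i=0$ and independent of $s,v$. The syndrome code $Y_0$ of this distribution has $(n_0-7)t$ bits. It meets all constraints, except that the receivers $\{s,sv,U_i\}\to v$ fail when $X_s=0$. Append a symbol $Y_1$ that equals $X_v$ if $X_s=0$ and is blank otherwise. Now every receiver decodes without error, and $\log M\le ct$. The leakage is at most
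$$H(Y_1)=2t\,2^{-t}-(1-2^{-t})\log(1-2^{-t})\le(2t+2)2^{-t}.$$

Divide the entropy function of $(X_1,\dots,X_n,Y)$ by $ct$, and let $t\to\infty$ along a convergent subsequence. The limit satisfies Definition 1 with $R=1/c$. ∎

**Remark 2.** Together with (1), Theorem 2 shows that the largest ratio $C_H/C$ over feasible problems with $n$ messages is $\Theta(n)$. The lower bound of [6, Theorem 2] gives $C\ge1/(n-k)$ for a feasible problem in which $k$ messages can be ordered so that each is prohibited to a party knowing the earlier ones. The order $v,s,x,y,z,w,a,b$ shows that this bound is exact here, while every upper bound in [6] is off by a factor of order $n$.

### B. The Cost of Deterministic Encoding

**Theorem 3.** For every $n>c$ there is a problem with $n$ messages such that $C=1/(n-9)$ and $C_{\rm rand}\ge1/c$.

*Proof.* Take the circuit with inputs $s,v,d,e$ and further wires $ev,es,esv,esd$. Add two messages $T_1,T_2$, and let $N=n-n_0-2$. Let $K$ consist of $v$, $U$ and the auxiliary messages. For $i\in[N]$ and $j\in\{1,2\}$, add the parties
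$$\emptyset\nrightarrow v,\qquad K\nrightarrow s,\qquad K\cup\{s,T_j\}\nrightarrow d,$$
$$\emptyset\to e,\qquad\{ev,U_i\}\to v,\qquad U_{-i}\to U_i,$$
$$\{s,esv,T_j\}\to v,\qquad\{s,T_1,T_2\}\to esd,\qquad\{s,v,d,T_j\}\to T_{3-j}.$$

*Deterministic codes.* Consider a posterior of a deterministic secure code. It is uniform on its support, and $e$ is constant. Suppose that $e\ne0$, and fix a value of $K$. Since $s$ is still uniform, the events $s=0$ and $s=1$ contain equally many support points with this value of $K$. Within either event, a point is determined by $(d,T_1,T_2)$.

- On the whole event $s=0$, the message $v$ is uniform and $esv=0$. By Observation 1, $T_1$ and $T_2$ are functions of $v$ there. So there are at most $2^t$ points.
- For $s=1$, the nonconstant variable $ed$ is determined by $(T_1,T_2)$ and is independent of $T_2$. Thus $T_1$ is nonconstant. As $d$ is uniform and independent of $T_1$, there are at least $2\cdot2^t$ points.

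This contradiction shows that $e=0$. By Observation 1, each $U_i$ is then a function of $v$, and each $T_j$ is a function of $(s,v)$. The support has at most $2^{9t}$ points, so $\log M\ge(n-9)t$. Equality is attained by the syndrome code with $s,v,d$ independent and uniform, $e=0$, and $U_i=T_j=v$.

*A randomized code.* Let $e=1$, and let $s,v,d$ be independent and uniform. If $s=0$, put $T_1=T_2=v$. Otherwise, choose $T_1$ uniformly and put $T_2=T_1+d$. Independently, let $U$ be uniform subject to $\sum_iU_i=0$. This distribution is admissible.

The server sends the sum of the last $N$ messages $U_i$, and pads the other $n_0+2$ messages with a sample from their marginal distribution. Every posterior is a translate of the admissible distribution, and $\log M=(n_0+3)t\le ct$. ∎

### C. The Amount of Private Randomness

By Proposition 1, a problem with any secure code for $t$-bit messages has one whose codeword length and key entropy are both at most $nt$. The next theorem shows that this pad can be essentially optimal in both respects.

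**Theorem 4.** For every $n>c$ there is a problem with $n$ messages that has secure codes whenever $2^t>n$, and for which every secure code, for every $t$, satisfies
$$\log M\ge(n-9)t,\qquad H(Z)\ge(n-c)t.$$
Whenever $2^t>n$, the same problem has a deterministic zero-error code with rate at least $1/c$ and leakage at most $(2t+2)2^{-t}$.

*Proof.* Take the circuit with inputs $s,v,d$ and further wires $sv,sd$. Let $N=n-n_0$. For distinct $i,j\in[N]$, add the parties
$$\emptyset\nrightarrow v,\qquad\{v\}\nrightarrow s,\qquad\{s,v,U_{-ij}\}\nrightarrow d,$$
$$\{s,sv,U_i\}\to v,\qquad\{s,v,U_{-i}\}\to\{sd,U_i\}.$$

*Achievability.* Let $s,v,d$ be independent and uniform. If $s=0$, put $U_i=v$ for all $i$. Otherwise, let $U$ consist of Shamir shares of $d$ [19]. These are the values, at $N$ distinct nonzero points, of a uniformly chosen polynomial of degree at most $N-2$ with constant term $d$. This distribution is admissible, so the pad gives a secure code.

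For the deterministic code, use the shares also when $s=0$. All messages are then functions of the independent uniform messages $s,v,d,U_1,\dots,U_{N-2}$ and the auxiliary ones. The syndrome has $(n_0-7)t$ bits. Append $Y_1$ and bound the leakage as in Theorem 2.

*Converse.* Consider any admissible distribution, with its ring $V$. The messages $s,v$ are independent and uniform. Condition on $(s,v)=(\sigma,\nu)$, and put $q=|\sigma V|$. Then $\sigma d$ is uniform on $\sigma V$, independent of $U_{-ij}$, and determined by $U_{-i}$. Hence
$$H(U_j|U_{-ij})\ge I(\sigma d;U_j|U_{-ij})=\log q.\tag{4}$$
The chain rule, together with (4) for $i=N$, gives
$$H(U)\ge(N-1)\log q.\tag{5}$$

By (4), $U_j$ takes at least $q$ values, whatever $\nu$ is. There are $2^t/q$ elements $\nu'$ with $\sigma\nu'=\sigma\nu$. Their sets of values of $U_j$ are disjoint, because of the receiver $\{s,sv,U_j\}\to v$. So $U_j$ takes exactly $q$ values, and (4) implies $H(U_j|\sigma d,U_{-ij})=0$.

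It follows that any $N-1$ of the $N+1$ variables $\sigma d,U_1,\dots,U_N$ determine the others. As usual for ideal threshold schemes [20], their joint support is a $q$-ary code of length $N+1$ and minimum distance at least three. By (5), it has at least $q^{N-1}$ words. The Hamming bound gives
$$1+(N+1)(q-1)\le q^2,$$
so $q\ge N$ whenever $q\ge2$. Choosing $\sigma$ to be nonzero in a single field factor shows that the factors of $V$ all have sizes $q_\ell\ge N$.

Now remove the conditioning. Averaging (5) and using $\sum_\ell\log q_\ell=t$, we obtain
$$H(U|s,v)\ge(N-1)\sum_\ell\Big(1-\frac1{q_\ell}\Big)\log q_\ell\ge(N-2)t.$$
Thus every admissible distribution has entropy at least $(N-2)t$.

On the other hand, $\sigma=0$ gives $q=1$. On the event $s=0$, all messages are therefore functions of $v$, $d$ and the auxiliary messages. This event has probability $2^{-t}$ and contains at most $2^{8t}$ points, so some point has probability at least $2^{-9t}$. Proposition 1 now yields $\log M\ge(n-9)t$ and $H(Z)\ge(N-11)t\ge(n-c)t$. ∎

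**Remark 3.** The converses in this section use equal message lengths, zero decoding error, and the freedom to choose the prohibited lists, all as in the symmetric problem of [6]. The constant $c$ is very large, because Definition 3 includes many polynomials that the proofs never use. We have not tried to reduce it.

## V. The Shannon Capacity of a Graph as a Secure Capacity

For a graph $G$, let $\alpha_t$ be the independence number of its $t$-th strong power. The Shannon capacity [21] is
$$\Theta(G)=\sup_t\alpha_t^{1/t}=\lim_{t\to\infty}\alpha_t^{1/t}.$$
The Boolean case of Theorem 1 allows a noiseless secure index coding problem to simulate a noisy channel. The channel's transition table is carried by the list of receivers, so few messages are needed.

**Theorem 5.** Let $G$ be a graph with $|G|\ge2$, and let $\ell=\lceil\log|G|\rceil$. There is a problem with $n=O(\ell)$ messages such that
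$$C=C_{\rm rand}=\frac1{n-\ell-7-\log\Theta(G)}.$$

*Proof.* Replacing a vertex by a clique of copies with the same neighbors does not change $\alpha_t$. We may therefore take the vertex set to be $\{0,1\}^\ell$. Define $\Phi(u,r)\in\{0,1\}^{2\ell}$ as the pair $u,r$ in lexicographic order if these vertices are adjacent, and as $(u,u)$ otherwise. Distinct vertices $u,u'$ satisfy $\Phi(u,r)=\Phi(u',r')$ for some $r,r'$ if and only if they are adjacent.

Take a circuit with inputs $s$ and $(f_1,\dots,f_{4\ell})=(u,r,o)$, where the three blocks have $\ell$, $\ell$ and $2\ell$ entries. Its further wires are $f_i+1$, $sf_i$ and $s(f_i+1)$ for $i\in[4\ell]$. Add the parties
$$\emptyset\to x^2+x,\qquad o\to u,$$
$$\{u,r,o\}\nrightarrow s,\qquad\{u,r_{-i}\}\nrightarrow r_i\quad(i\in[\ell]).$$
For every $\pi\in\{0,1\}^{4\ell}$ that is not of the form $(u,r,\Phi(u,r))$, also add the receiver
$$\{s(f_i+\pi_i):i\in[4\ell]\}\to s.\tag{6}$$

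*Converse.* In an admissible distribution, Theorem 1 makes the wires strings in $\mathbb F_2^t$. The string $s$ is uniform and independent of $(u,r,o)$. If $(u,r,o)$ can equal $\pi$ in some position, then the bit of $s$ in that position can be flipped without changing the side information in (6), and the receiver fails. If this never happens, then $s$ is the bitwise OR of the side information. So the receivers (6) are all satisfied exactly when $o=\Phi(u,r)$ in every position.

The block $r$ is uniform and independent of $u$. Hence the receiver $o\to u$ is satisfied exactly when the support of $u$ is an independent set in the $t$-th strong power of $G$. All messages are functions of $u,r,s$ and the auxiliary messages, so the support has at most $\alpha_t2^{(\ell+7)t}$ points. Proposition 1 gives
$$\log M\ge(n-\ell-7)t-\log\alpha_t\ge\big(n-\ell-7-\log\Theta(G)\big)t.$$

*Achievability.* Let $I\subseteq\mathbb F_2^{\ell t}$ be an independent set of size $\alpha_t$, and put $J=\lceil\ell t\,2^{\ell t}/\alpha_t\rceil$. A given point is missed by $J$ independent uniform translates of $I$ with probability at most $\exp(-\ell t)<2^{-\ell t}$. Hence some translates $I+\tau_1,\dots,I+\tau_J$ cover $\mathbb F_2^{\ell t}$.

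The server sends the first $j$ with $X_u+\tau_j\in I$. It then evaluates all polynomials at $u=X_u+\tau_j$, $r=X_r$, $s=X_s$, $o=\Phi(u,r)$ and the actual auxiliary messages. For each of the $n-2\ell-7$ messages other than $u,r,s$ and the auxiliary ones, it sends the sum of the message and its computed value.

Every posterior is a translate of an admissible distribution in which $u$ is uniform on a subset of $I$. The code is therefore secure, and
$$\frac{\log M}t\le\frac{\log J}t+n-2\ell-7\ \longrightarrow\ n-\ell-7-\log\Theta(G)$$
as $t\to\infty$. ∎

**Example 1.** For the pentagon, $\ell=3$ and $\Theta=\sqrt5$ [22]. The corresponding problem has the irrational capacity
$$C=\frac1{n-10-\frac12\log5},$$
and its tight converse comes from Theorem 1 together with the Lovász theta function.

**Remark 4.** By Theorem 5, a converse that is tight for all secure index coding problems would determine the Shannon capacity of every graph.

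## Appendix: Proof of Lemma 1

The argument follows the group labelings of [11]–[13]. By (P2), any two of three messages $f,g,f+g$ determine the third. Fix one point of the support, and call its coordinates the *base values*.

*The group.* Let $T=X_{a+b+x}$. It is a function of $(X_a,X_b,X_x)$, and it is injective, hence bijective, in each argument. Put $V=\Sigma$, and let $0$ denote the base value of $T$.

For a nonempty $S\subseteq\{a,b,x\}$, label the message $\sum_{r\in S}r$ by the value that $T$ takes when the arguments outside $S$ are reset to their base values. With those arguments fixed, this message and $T$ determine each other. So the labeling is well defined and injective.

There are functions $F,F':V^2\to V$ with
$$T=F(\overline{a+b},\bar x)=F'(\bar a,\overline{b+x}).$$
Resetting $x$, $a$ and $b$ in turn gives
$$\overline{a+b}=F'(\bar a,\bar b),\qquad\overline{b+x}=F(\bar b,\bar x),\qquad\overline{a+x}=F(\bar a,\bar x)=F'(\bar a,\bar x).$$
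Thus $F=F'$ is an associative operation $\circ$. It is cancellative and has identity $0$, so $(V,\circ)$ is a group.

By (P2), $\bar a\circ\bar x$ is a function of $(\bar a\circ\bar b,\ \bar b\circ\bar x)$. Taking $\bar b=0$ shows that this function is $\circ$ itself. Hence $\bar b\circ\bar b=0$ for every $\bar b$, and $V$ is an $\mathbb F_2$-vector space. We now write its operation as $+$, and keep only the labels of $a$, $b$ and $a+b$.

*The other labels.* Let $f\in\mathcal E$ and $\kappa\in\{a,b,a+b\}$. For fixed $X_f$, the map $X_\kappa\mapsto X_{f+\kappa}$ is a bijection of $\Sigma$. Label $X_{f+\kappa}$ so that $\overline{f+\kappa}=\bar\kappa$ whenever $X_f$ has its base value. For $f=0$, this agrees with the labels already chosen.

Suppose that $f,g,f+g\in\mathcal E$, and that $\kappa,\kappa'\in\{a,b,a+b\}$ are distinct. Then $\overline{f+g+\kappa+\kappa'}$ is a function of $\overline{f+\kappa}$ and $\overline{g+\kappa'}$. Vary only $X_a,X_b$ from the base point. The two arguments are then $\bar\kappa,\bar\kappa'$, which range over $V^2$, and the value is $\bar\kappa+\bar\kappa'$. So the function is addition, and on the whole support
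$$\overline{f+g+\kappa+\kappa'}=\overline{f+\kappa}+\overline{g+\kappa'}.\tag{7}$$

Taking $g=0$ in (7) shows that $\bar f:=\overline{f+\kappa}+\bar\kappa$ does not depend on the choice of $\kappa$. It is a function of $(X_f,X_a)$ and also of $(X_f,X_b)$. Since $X_a,X_b$ vary freely given $X_f$, it is a function of $X_f$ alone.

This function is injective, because for $\bar a=0$ it equals $\overline{f+a}$, and $X_{f+a},X_a$ determine $X_f$. It vanishes at the base point. Finally, (7) gives $\overline{f+g}=\bar f+\bar g$. ∎
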